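\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Ag}{\mathfrak{A}}
\newcommand{\POSM}{\mathrm{POSM}}
\newcommand{\None}{\textnormal{\textsc{None}}}

\title{Probably Correct Optimal Stable Matching\\ without Edge Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of the optimal stable matching from noisy rewards when neither side of the market knows its preferences. The main theorem of Athanasopoulos, George and Dimitrakakis (2026) bounds the number of sampled matchings by the largest \emph{load} of an agent, a sum of inverse squared gaps over its partners. We give a short proof of this bound that uses no edge coloring: one comparison stays undecided throughout the run, and every step is charged to one of its three agents. Our proof keeps their confidence function and stopping test, but samples \textbf{greedy matchings} in place of minimal matching covers. A change of algorithm is necessary, because the stated bound is false for the original one. We prove that its correct worst-case bound is larger by a factor logarithmic in the size of the market.
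\end{abstract}

\section{Introduction}
In a two-sided market, a matching is stable if no two agents would both rather be with each other than with their assigned partners. Among the stable matchings there is one that is best for every agent on a given side, and it is easy to compute from the agents' rankings \citep{gs62}.

When the rankings are unknown, a platform can learn them by trying matchings and observing noisy rewards. One matching tests many pairs at once, but each agent meets at most one partner. The platform therefore faces a statistical question, how often each pair must be tested, and a scheduling question, how to pack the tests into few matchings.

\citet[Theorem~5.1]{agd26} state that in a market with sides of sizes $K$ and $N$, their elimination algorithm E-PSM finds the optimal stable matching with probability at least $1-\delta$ after $O(U)$ matchings, where
\begin{equation}\label{eq:U}
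U=\max_{a\in\Ag}\sum_{i\in OS(a)}
\frac{32\ln\bigl(8KN/(\delta\Delta^F_{a,i})\bigr)}{(\Delta^F_{a,i})^2}.
\end{equation}
Here $a$ ranges over all agents, $i$ ranges over the side opposite to $a$, and the gaps $\Delta^F_{a,i}$ are recalled in Section~\ref{sec:problem}. Our aim is a short and complete proof that this guarantee can be achieved.

\subsection{Related work}
Bandit learning of stable matchings goes back to \citet{dk05}. \citet{agd25} pose the identification problem with one uncertain side. They sample in rounds from minimal matching covers, and group the rounds by the maximum degree of the graph of remaining pairs. \citet{basu25} treats two uncertain sides and introduces an admissible gap for certifying \emph{some} stable matching by round-robin exploration. Neither work gives~\eqref{eq:U}.

The closest work is \citet{agd26}, and theirs is the only argument for~\eqref{eq:U} that we know. We take from it the model, the gaps, the confidence function and the stopping test, which rests on the pervasive stable matchings of \citet{r14}. Their argument bounds an elimination time for each pair and a global stopping time. It then forms a multigraph with the smaller of the two times as edge multiplicity, and applies K\H{o}nig's edge-coloring theorem. This shows that a short schedule exists, but E-PSM need not follow that schedule (Section~\ref{sec:lower}).

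Our proof combines two older ideas. The first is to sample the less certain of two competing alternatives, as in the UGapE algorithm of \citet{ggl12}. Related rules are used in matching markets, for other objectives, by \citet{liu26} and \citet{xu26}. The second is Racsm\'any's analysis of greedy open shop schedules \citep[see][]{bf82,w18}, in which an operation waits only while its job or its machine is busy. In our setting the operations are not known in advance, and a pair may be wanted at one step and not at the next. We therefore follow a comparison, which has three agents, instead of a pair. The union bound over sample sizes is standard \citep{emm06}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A Short Proof:} We prove the bound $O(U)$ with greedy sampling, for all $K$ and $N$ and with no knowledge of the gaps (Theorem~\ref{th:main}). A single charging step replaces the elimination times, the global stopping time, the multigraph and K\H{o}nig's theorem. The regret bound of \citet{agd26} follows (Corollary~\ref{cor:regret}).
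\item \textbf{The Original Algorithm:} We do not prove the bound $O(U)$ for E-PSM itself, since it is false for that algorithm. We show that E-PSM is correct and uses $O(U\log\max\{K,N\})$ matchings (Theorem~\ref{th:cover}), and that the logarithm cannot be removed (Theorem~\ref{th:lower}).
\end{itemize}
Sections~\ref{sec:background} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:elim} states the upper bounds, and Section~\ref{sec:lower} the counterexample. Proofs are in the Appendix. The whole proof of the main theorem is Appendix~\ref{app:main}.

\section{Background}\label{sec:background}
The market has a set $\mathcal P$ of $K\ge1$ players and a set $\mathcal A$ of $N\ge1$ arms. We write $\Ag=\mathcal P\cup\mathcal A$ and $M=\max\{K,N\}$, and $OS(a)$ for the side opposite to agent $a$. A \emph{pair} is a set $\{a,i\}$ with $i\in OS(a)$, and a \emph{matching} is a set of disjoint pairs.

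Agent $a$ has distinct utilities $\mu_{a,i}$, $i\in OS(a)$, which define its ranking $F_a=\{(i,j):\mu_{a,i}>\mu_{a,j}\}$. The partial rankings and gaps of \citet{agd26} compare only members of $OS(a)$, and accordingly every partner is preferred to being unmatched. We write $m^\star$ for the player-optimal stable matching of the true profile $F=\{F_a\}_{a\in\Ag}$.

\subsection{Stable Matching from Partial Preferences}
A \emph{profile} $P$ gives each agent $a$ a set $P_a$ of relations $(i,j)$, read as ``$a$ prefers $i$ to $j$''. Inclusion of profiles is meant agent by agent. A \emph{completion} of $P$ is a profile of full rankings that contains $P$.

\begin{definition}[Pervasive Stable Matching]
If $P$ has a completion, and all its completions have the same player-optimal stable matching, then this matching is \emph{pervasive} for $P$ and is denoted by $\POSM(P)$. Otherwise $\POSM(P)=\None$.
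\end{definition}

For profiles of strict partial orders, $\POSM$ can be computed in polynomial time \citep{r14}. Any acyclic profile reduces to this case by transitive closure. Our proofs use only the definition.

\begin{definition}[Valid Preferences]
A profile $P$ of strict partial orders is \emph{valid} if $P\subseteq F$ and $\POSM(P)\ne\None$.
\end{definition}

The profile $F$ is valid and completes every $P\subseteq F$, and adding relations can only remove completions. Hence
\begin{equation}\label{eq:posm}
\begin{gathered}
\text{if $P\subseteq F$, then $\POSM(P)\in\{m^\star,\None\}$,}\\
\text{and $\POSM(P)=m^\star$ if in addition $P$ contains a valid profile.}
\end{gathered}
\end{equation}

\section{Learning Problem}\label{sec:problem}
At each step the algorithm samples a matching. For each pair $\{a,i\}$ in it, the algorithm observes a reward with mean $\mu_{a,i}$ and a reward with mean $\mu_{i,a}$.

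\begin{assumption}[$1$-sub-Gaussian]\label{as:subg}
The successive rewards of $a$ from $i$ are i.i.d.\ and $1$-sub-Gaussian. In particular, the average $\bar X_{a,i}(n)$ of the first $n$ of them satisfies $\Pr(|\bar X_{a,i}(n)-\mu_{a,i}|>x)\le2e^{-nx^2/2}$ for $x>0$.
\end{assumption}

\begin{definition}[$\delta$-PCOS]
Let $\delta\in(0,1)$. An algorithm is \emph{$\delta$-PCOS} if, on every instance, the number $\tau$ of matchings that it samples is almost surely finite, and its output is $m^\star$ with probability at least $1-\delta$.
\end{definition}

\paragraph{Gaps.} The \emph{admissible gap} is
\[
\Delta_F=\max_{P\text{ valid}}\ \min_{a\in\Ag,\ (i,j)\in P_a}(\mu_{a,i}-\mu_{a,j}),
\]
and we fix a valid profile $P^\star$ that attains it. For $i\in OS(a)$ let
\[
\Delta_{a,i}=\min_{j\in OS(a)\setminus\{i\}}|\mu_{a,i}-\mu_{a,j}|,\qquad
\Delta^{\min}_{a,i}=\min\{\Delta_{a,i},\Delta_{i,a}\},\qquad
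\Delta^F_{a,i}=\max\{\Delta_F,\Delta^{\min}_{a,i}\}.
\]
Empty minima are $\infty$. The last two gaps depend only on the pair $e=\{a,i\}$, so we also write $\Delta^{\min}_e$ and $\Delta^F_e$.

\paragraph{Loads.} Put $B=8KN/\delta$ and
\[
h(\Delta)=1+\frac{320\ln\bigl(B/\min\{\Delta,1\}\bigr)}{\Delta^2},\qquad
L=\max_{a\in\Ag}\sum_{i\in OS(a)}h(\Delta^F_{a,i}),
\]
with $h(\infty)=1$. We call the sum the \emph{load} of $a$.

\begin{remark}
The quantity $L$ is~\eqref{eq:U} with each pair counted for at least one sample. Indeed, the summand $u(\Delta)=32\ln(B/\Delta)/\Delta^2$ of~\eqref{eq:U} satisfies $10u\le h\le10u+60$, and $10U\le L\le11U$ when the gaps are at most~$1$. For large gaps $u$ drops below $1$ and then below $0$, so $O(U)$ has to be read with this rounding. As in the proof given by \citet{agd26}, bounds on $\tau$ hold with probability at least $1-\delta$, and are not bounds on $\mathbb E[\tau]$.
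\end{remark}

\section{Elimination Algorithms}\label{sec:elim}
Both algorithms in this section use the confidence function of \citet{agd26},
\[
c(n)=\sqrt{\frac{2\ln(Bn^2)}{n}}\quad(n\ge1),\qquad c(0)=\infty .
\]
Since $B>e^2$, this function is decreasing, and it tends to $0$.

\subsection{Greedy Elimination Algorithm}\label{sec:greedy}
Algorithm~\ref{alg:greedy} has no rounds. It chooses one matching at a time, so that a busy agent does not hold up the rest of the market.

\paragraph{Partial Preferences:} Let $N_e$ be the number of times the pair $e=\{a,i\}$ has been sampled so far, and call $c_e=c(N_e)$ its \emph{radius}. The interval of $a$ for $i$ is the closed interval with center $\bar X_{a,i}(N_e)$ and radius $c_e$, or $\mathbb R$ if $N_e=0$. A \emph{comparison} $(a;i,j)$ consists of an agent $a$ and distinct $i,j\in OS(a)$. It is \emph{open} if neither $(i,j)$ nor $(j,i)$ is in $P_a$. Once the intervals of $a$ for $i$ and $j$ are disjoint, we \emph{close} the comparison by adding the relation that they indicate to $P_a$. A closed comparison is never revisited.

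\paragraph{Sampling:} Each open comparison $(a;i,j)$ \emph{requests} whichever of $\{a,i\}$ and $\{a,j\}$ has the larger radius. The algorithm scans the requested pairs from largest to smallest radius, and keeps a pair if it is disjoint from those already kept. Ties are broken by any fixed rule.

\paragraph{Elimination Rule:} No separate rule is needed. A pair whose comparisons are all closed is never requested again.

\paragraph{Stopping Condition:} As in E-PSM, the algorithm stops when a pervasive stable matching exists or nothing is left to compare.

\begin{algorithm}[ht]
\caption{G-PSM: Greedy PSM}\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE $\delta$, $\mathcal P$, $\mathcal A$
\STATE $P_a\leftarrow\emptyset$ for all $a\in\Ag$
\WHILE{$\POSM(P)=\None$ and some comparison is open}
\STATE Build a matching $m$ greedily from the requested pairs, largest radius first
\STATE Sample $m$ and update the intervals of its pairs
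\STATE Close every open comparison whose two intervals are disjoint
\ENDWHILE
\RETURN $\POSM(P)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
G-PSM is $\delta$-PCOS. With probability at least $1-\delta$, it returns $m^\star$ after at most
\[
3L=3\max_{a\in\Ag}\sum_{i\in OS(a)}h(\Delta^F_{a,i})=O(U)
\]
matchings.
\end{theorem}

\subsection{Regret Analysis}
For a horizon $T$, let $R(T)$ be the number of steps at which the matching played is not $m^\star$. Running G-PSM and then committing to its output gives the bound stated in Theorem~5.2 of \citet{agd26}. If the output is $\None$, we commit to an arbitrary matching.

\begin{corollary}\label{cor:regret}
For $T\ge2$ and $\delta=1/T$, this strategy satisfies $\mathbb E[R(T)]\le\min\{T,3L\}+1$.
\end{corollary}

\subsection{Elimination with Matching Covers}
We now recall E-PSM \citep[Algorithm~2]{agd26}. It starts from the empty profile and active sets $S_a=OS(a)$. At the start of round $t=1,2,\dots$, let $E_t$ be the set of pairs $\{a,i\}$ with $i\in S_a$ or $a\in S_i$. The round has three parts.
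\begin{enumerate}
\item Sample a smallest family of matchings that covers $E_t$.
\item Give every interval the radius $c(t)$, and close the open comparisons whose intervals are disjoint.
\item Remove $i$ from $S_a$ if its interval is disjoint from those of all other members of $S_a$.
\end{enumerate}
E-PSM returns $\POSM(P)$ as soon as this is not $\None$ or all active sets are empty. The original description does not say what happens if a later round contradicts a recorded relation, and we treat closed comparisons as final.

By K\H{o}nig's theorem, the least number of matchings covering a bipartite graph equals its maximum degree \citep{k16}. Round $t$ therefore costs $d_t=\max_a\deg_{E_t}(a)$ matchings.

\begin{theorem}\label{th:cover}
E-PSM is $\delta$-PCOS. With probability at least $1-\delta$, it returns $m^\star$ after at most $(1+\ln M)L$ matchings.
\end{theorem}

In particular, the bound $O(U)$ holds for E-PSM if the hidden constant may depend on the size of the market.

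\section{Lower bound}\label{sec:lower}
The multigraph argument of \citet{agd26} bounds the left side of
\[
\max_{a\in\Ag}\sum_t\deg_{E_t}(a)\ \le\ \sum_t\max_{a\in\Ag}\deg_{E_t}(a),
\]
whereas E-PSM samples as many matchings as the right side. The two can differ when the busiest agent changes from round to round, and this happens even without noise.

\begin{theorem}\label{th:lower}
Let $\delta\in(0,1)$ and $K=N=M=4^r$ for an integer $r\ge1$. There is an instance with deterministic rewards in $[0,1]$ on which E-PSM, with any choice of minimal covers, samples at least
\[
\tfrac1{20}L\ln M\ \ge\ \tfrac12U\ln M
\]
matchings.
\end{theorem}

Thus Theorem~\ref{th:cover} is tight up to a constant factor, and no absolute constant makes the bound $O(U)$ true for E-PSM.

\section{Conclusion}
The maximum-load bound for identifying the optimal stable matching follows from a union bound and a charging argument, once matchings are chosen greedily. With minimal matching covers, the worst-case bound is larger by a factor $\Theta(\log M)$. We have not addressed the question, raised by \citet{agd26}, of matching the information-theoretic lower bound on every instance.

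\appendix
\section*{Appendix Outline}
\begin{itemize}
\item \textbf{Appendix~\ref{app:main}:} The proof of Theorem~\ref{th:main}, which is independent of the other appendices.
\item \textbf{Appendix~\ref{app:regret}:} The regret bound.
\item \textbf{Appendices~\ref{app:cover} and~\ref{app:lower}:} The upper and lower bounds for E-PSM.
\end{itemize}

\section{Analysis of Section~\ref{sec:greedy}}\label{app:main}
\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Let $Z$ be the supremum of $|\bar X_{a,i}(n)-\mu_{a,i}|/c(n)$ over all $a\in\Ag$, $i\in OS(a)$ and $n\ge1$. By Assumption~\ref{as:subg},
\[
\sum_{a,i,n}\Pr\bigl(|\bar X_{a,i}(n)-\mu_{a,i}|>c(n)\bigr)
\le2KN\sum_{n\ge1}\frac{2}{Bn^2}=\frac{\pi^2\delta}{12}<\delta .
\]
So $Z\le1$ with probability at least $1-\delta$, and $Z<\infty$ almost surely by the Borel--Cantelli lemma.

Counts and radii below refer to the start of a step. If an open comparison $(a;i,j)$ requests the pair $e$, then its two intervals intersect and have radii at most $c_e$. Each center is within $Zc_e$ of its mean, so
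\begin{equation}\label{eq:key}
\Delta^{\min}_e\le|\mu_{a,i}-\mu_{a,j}|\le2(1+Z)\,c_e .
\end{equation}
(The second inequality is trivial if $c_e=\infty$.)

\medskip\noindent\textbf{Correctness.}
Every step samples at least one requested pair. If $Z<\infty$, then~\eqref{eq:key} and $c(n)\to0$ show that no pair is requested once its count is large enough, so the algorithm stops. If $Z\le1$, every interval contains its mean, and so $P\subseteq F$ throughout. The loop ends with $\POSM(P)\ne\None$ or with $P=F$. In both cases the output is $m^\star$, by~\eqref{eq:posm}.

\medskip\noindent\textbf{Sample Complexity.}
Suppose that $Z\le1$ and $\tau\ge1$. At the start of the last step $\POSM(P)=\None$, so by~\eqref{eq:posm} some relation $(i,j)\in P^\star_a$ is missing from $P_a$. Its reverse is missing too, since $P\subseteq F$. Hence the comparison $(a;i,j)$ is open at \emph{every} step, and its gap is at least $\Delta_F$.

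Consider any step, and let $e$ be the pair that this comparison requests. The greedy scan keeps either $e$ or an earlier pair that meets $e$. In both cases the sampled matching contains a pair $f$ with
\[
f\cap\{a,i,j\}\ne\emptyset\qquad\text{and}\qquad c_f\ge c_e .
\]
Charge the step to $f$. Applying~\eqref{eq:key} to $(a;i,j)$, and then to a comparison that requests $f$, gives
\[
\Delta_F\le4c_e\le4c_f\qquad\text{and}\qquad\Delta^{\min}_f\le4c_f .
\]
Thus $\Delta^F_f\le4c(N_f)$, and Lemma~\ref{lem:invert} gives $N_f+1\le h(\Delta^F_f)$. Each step charged to $f$ increases $N_f$, so $f$ is charged at most $h(\Delta^F_f)$ times. Summing over the pairs that contain $a$, $i$ or $j$ gives $\tau\le3L$.
\end{proof}

\subsection{Useful lemma}
\begin{lemma}\label{lem:invert}
If $n\ge0$ is an integer and $0<\Delta\le4c(n)$, then $n+1\le h(\Delta)$.
\end{lemma}
\begin{proof}
The case $n=0$ is clear. Otherwise put $x=n\Delta^2$ and $\gamma=\min\{\Delta,1\}$, so that $n\le x/\gamma^2$. The tangent to $\ln$ at $128$ gives $\ln x\le x/128+\ln(128/e)\le x/128+2\ln B$, because $B>8$. Squaring the hypothesis, we obtain
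\[
x\le32\ln B+64\ln n\le\frac x2+160\ln B+128\ln\frac1\gamma .
\]
Hence $x\le320\ln(B/\gamma)$, which is the claim.
\end{proof}

\section{Proof of Corollary~\ref{cor:regret}}\label{app:regret}
\begin{proof}
On the event of Theorem~\ref{th:main}, $R(T)\le\min\{T,3L\}$. The complement has probability at most $1/T$, and $R(T)\le T$ always.
\end{proof}

\section{Proof of Theorem~\ref{th:cover}}\label{app:cover}
\begin{proof}
Let $Z$ be as in Appendix~\ref{app:main}. Suppose that $i,j\in S_a$ at the start of round $t$. By the end of that round both have been sampled with $a$ at least $t$ times, so both centers are within $Zc(t)$ of their means. If the two intervals intersect, it follows that
\begin{equation}\label{eq:key2}
|\mu_{a,i}-\mu_{a,j}|\le2(1+Z)\,c(t).
\end{equation}
This applies in two situations. If $i$ remains in $S_a$ after round $t$, then~\eqref{eq:key2} holds for some $j\ne i$, so every $e\in E_{t+1}$ has $\Delta^{\min}_e\le2(1+Z)c(t)$. If $(a;i,j)$ is open, then $i,j\in S_a$, because the comparison is closed before either is removed. So~\eqref{eq:key2} also holds for every comparison still open after round $t$.

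\medskip\noindent\textbf{Correctness.}
If $Z<\infty$, then $E_t$ is empty for large $t$, so the algorithm stops. If $Z\le1$, the intervals used to close a comparison contain their means, so $P\subseteq F$. When all active sets are empty, no comparison is open and $P=F$. By~\eqref{eq:posm}, the output is $m^\star$.

\medskip\noindent\textbf{Sample Complexity.}
Suppose that $Z\le1$, that round $t$ is executed, and that $e\in E_t$. By~\eqref{eq:posm}, some comparison of $P^\star$ is open at the start of the round. Therefore both $\Delta_F$ and $\Delta^{\min}_e$ are at most $4c(t-1)$; for $t=1$ this is trivial. Lemma~\ref{lem:invert} gives $t\le h(\Delta^F_e)$. Summing over the pairs of $E_t$ at an agent of degree $d_t$ yields $t\,d_t\le L$. So at most $L/k$ executed rounds have $d_t\ge k$. Grouping rounds by degree, as in \citet{agd25}, we conclude that
\[
\tau=\sum_td_t=\sum_{k=1}^M|\{t:d_t\ge k\}|\le\sum_{k=1}^M\frac Lk\le(1+\ln M)L.\qedhere
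\]
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\begin{proof}
\textbf{The Instance.}
Let $0<\varepsilon\le2^{-r}/M$. The players are $p_1,\dots,p_M$, the arms are $a_1,\dots,a_M$, and every reward equals its mean. Set $\mu_{a_j,p_k}=1-(k-1)/M$, $\mu_{p_k,a_1}=1$, and, for $j<M$,
\[
\mu_{p_k,a_j}-\mu_{p_k,a_{j+1}}=
\begin{cases}
2^k\varepsilon&\text{if $k\le r$ and $j<4^k$,}\\
1/M&\text{otherwise.}
\end{cases}
\]
All means lie in $[0,1]$, and every agent ranks the other side by index.

Every arm ranks $p_1$ first, so a stable matching gives $p_1$ its first choice. Exchanging $a_1$ and $a_2$ in the ranking of $p_1$ therefore changes the optimal stable matching, and it reverses no other relation. Hence
\begin{equation}\label{eq:need}
P\subseteq F\ \text{ and }\ (a_1,a_2)\notin P_{p_1}\quad\Longrightarrow\quad\POSM(P)=\None .
\end{equation}
It follows that $\Delta_F=2\varepsilon$, the smallest gap in the market. Consequently $\Delta^F_{p_k,a_j}$ equals $2^k\varepsilon$ if $k\le r$ and $j\le4^k$, and equals $1/M$ otherwise.

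\medskip\noindent\textbf{The Loads.}
Let $\varepsilon\to0$ with $r$ and $\delta$ fixed, and put $\Lambda=\varepsilon^{-2}\ln(1/\varepsilon)$. Then $h(2^k\varepsilon)=(320\cdot4^{-k}+o(1))\Lambda$ and $h(1/M)=o(\Lambda)$. Each of $p_1,\dots,p_r$ has load $(320+o(1))\Lambda$, and the other players have load $o(\Lambda)$. Since $\sum_{k\ge1}4^{-k}=1/3$, each arm has load at most $(320/3+o(1))\Lambda$. Thus
\[
L=(320+o(1))\Lambda .
\]

\medskip\noindent\textbf{The Number of Matchings.}
For $1\le k\le r+1$, let $T_k$ be the largest integer $t$ with $2c(t)\ge2^k\varepsilon$. For each fixed $x>0$,
\[
\bigl(2c(x\Lambda)\bigr)^2=\frac{8\ln(Bx^2\Lambda^2)}{x\Lambda}=\Bigl(\frac{32}{x}+o(1)\Bigr)\varepsilon^2 .
\]
As $c$ is decreasing, this gives $T_k=(32\cdot4^{-k}+o(1))\Lambda$.

All intervals are centered at the true means, so $P\subseteq F$ throughout. Let $k\le r$. In each round $t\le T_k$, the intervals of $p_k$ for consecutive arms among $a_1,\dots,a_{4^k}$ intersect. None of these arms can then be the first to leave $S_{p_k}$, so all of them stay, and $d_t\ge4^k$. For $k=1$ the comparison $(p_1;a_1,a_2)$ also stays open, so by~\eqref{eq:need} all rounds $t\le T_1$ are executed. Therefore
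\[
\tau\ge\sum_{k=1}^r4^k(T_k-T_{k+1})=(24r+o(1))\Lambda=\Bigl(\frac{3r}{40}+o(1)\Bigr)L .
\]
Since $\ln M=r\ln4<3r/2$, we have $\tau\ge\frac1{20}L\ln M$ for small enough $\varepsilon$. Finally, $L\ge10U$.
\end{proof}

\end{document}
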